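# The Price of a Single Sampling Rule in Relaxed Pareto Set Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

Pareto set identification can be relaxed by accepting $\varepsilon_1$-optimal arms, by asking for an $\varepsilon_2$-cover, or by asking for at most $k$ arms. Kone, Kaufmann and Richert proposed to serve these relaxations with one sampling rule and several stopping rules. We determine what this costs in Gaussian bandits with $K$ arms and $D\ge2$ objectives. The *price* of a strategy is the worst ratio, at small risk $\delta$, between its sample complexity for a relaxation and the instance-optimal sample complexity for that relaxation alone. We prove that the optimal price of serving all relaxations is $\Theta(\min\{K,(DK)^{1/3}\})$. It falls to a logarithm if the benchmark must meet a slightly smaller tolerance, and we give the whole trade-off. If the sampling rule is told $\varepsilon_1$, the worst-case price is exactly $\min_{z>0}(e^z+e^{z/2})/z\approx4.285$, whereas Adaptive Pareto Exploration, which has the same inputs, pays $\Omega(K)$. If it is told neither $k$ nor $\delta$, the price is $K/2$ for even $K$, and round robin attains it.

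## 1 Introduction

In a multi-objective bandit, each of $K$ arms returns noisy vectors in $\mathbb R^D$. Pareto Set Identification (PSI) asks for the arms whose means are not dominated, with error probability at most $\delta$ and as few samples as possible.

Because this can be very expensive, Kone, Kaufmann and Richert [1] study three relaxations. The learner may return arms that are only $\varepsilon_1$-optimal, omit optimal arms within $\varepsilon_2$ of a returned one, or stop after $k$ arms. Their central proposal is a single sampling rule, Adaptive Pareto Exploration (APE), whose only inputs are $\varepsilon_1$ and $\delta$. Their Remark 1 notes that the tests for all $k$ and $\varepsilon_2$ can then share one stream of data. This is attractive in their application to vaccine trials, where the number of candidates to carry forward may be decided late.

Sharing data costs nothing in risk. It may cost samples, since different questions are best answered by pulling different arms. The guarantee of [1] cannot reveal this cost, because APE can already be a factor of order $K$ from optimal for a single question (Section 5). This paper determines it.

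**Related work.** Fixed-confidence PSI and the $\varepsilon_1$-relaxation were studied in [2], covers in [3], and the $k$-relaxation in [1]. For one question, the optimal sample complexity as $\delta\to0$ is given by a characteristic time [4], also when several answers are correct [5]. Algorithms that attain it for exact PSI appear in [6, 7].

Less is known when the question is not fixed. For one objective, [8] bounds the loss of a rule tuned for one tolerance and stopped for another, and [8, 9] bound the error probability for all tolerances at once. Task-agnostic and multi-reward exploration [10, 11] bound the time needed to solve *all* tasks. Here every question has its own stopping time and its own benchmark, so easy questions must finish early.

We borrow geometric budgets with a random offset from online search and bidding [12, 13], where the optimal ratio for one sequence of bids is $e$. Interleaving several sequences is classical in hybrid algorithms and contract scheduling [14, 15]. Alternating exploration with a planned verification follows [16, 17].

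**Outline and contributions.** Section 2 defines the price. Section 3 presents our algorithm and the geometric lemma on which it rests. Section 4 gives a finite-confidence upper bound and the matching lower bounds summarized below. Section 5 compares with APE. All proofs are in the appendices.

| The sampling rule is told | Optimal price |
|---|---|
| $\delta$ and $\varepsilon_1$, like APE | $\approx4.285$, in the worst case over $K$ |
| $\delta$ only | $\Theta(\min\{K,(DK)^{1/3}\})$ |
| $\delta$ only, against a benchmark with tolerance $\frac78\varepsilon_1$ | $\Theta(\min\{K,\log(DK)\})$ |
| that $\varepsilon_1=0$, but not $\delta$ | $K/2$, for even $K$ |

## 2 Problem Setting

Let $K,D\ge2$. Pulling arm $a\in[K]$ returns an independent draw from $\mathcal N(\mu_a,I_D)$. The instance is $\mu\in(\mathbb R^D)^K$, and $N(t)$ is the vector of pull counts after $t$ rounds. We write $L=\log(1/\delta)$, and $u\prec v$ if $u^d<v^d$ for all $d$. Scalars are added to vectors coordinatewise. The set of $\varepsilon$-optimal arms is
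$$\mathcal S^\star_\varepsilon(\mu)=\{i:\text{no }j\text{ has }\mu_i+\varepsilon\prec\mu_j\},$$
and $\mathcal S^\star=\mathcal S^\star_0$ is the Pareto set.

**Definition 1 (the questions of [1]).** A set $S\subset[K]$ is correct

- for $\mathsf P(k,\varepsilon_1)$ if $S\subset\mathcal S^\star_{\varepsilon_1}$ and either $|S|=k$, or $|S|<k$ and $\mathcal S^\star\subset S$;
- for $\mathsf C(\varepsilon_1,\varepsilon_2)$ if $S\subset\mathcal S^\star_{\varepsilon_1}$ and every $i\in\mathcal S^\star\setminus S$ has some $j\in S$ with $\mu_i\prec\mu_j+\varepsilon_2$.

The $\varepsilon_1$-PSI problem is $\mathsf P(K,\varepsilon_1)$. Let $\mathcal Q(\varepsilon_1)$ be the family of all these questions with tolerance $\varepsilon_1$, and let $\mathcal Q_{\rm all}=\bigcup_{\varepsilon_1\ge0}\mathcal Q(\varepsilon_1)$.

An *allocation* is a vector $x\in\mathbb R_+^K$, of size $|x|=\sum_ax_a$. Put $\|v\|_x^2=\frac12\sum_ax_a\|v_a\|_2^2$, and let $\mathrm{Alt}_q(S)$ be the set of instances at which $S$ is wrong for $q$. Define
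$$r_q(x,\mu)=\max_{S}\ \inf_{\lambda\in\mathrm{Alt}_q(S)}\|\mu-\lambda\|_x,\qquad T_q(\mu)=\min\{|x|:r_q(x,\mu)\ge1\},$$
with $\min\emptyset=\infty$. This is the characteristic time of [5], written for vector observations. If $q$ is known, the optimal expected sample complexity is $(1+o(1))T_q(\mu)L$. We include the short arguments in Appendices B and C.

**Definition 2.** A *strategy* for a family $\mathcal Q$ specifies, for each $\delta$, one possibly randomized sampling rule that runs forever. For each $q\in\mathcal Q$ it also specifies a stopping time $\tau_q$ and an answer $\widehat S_q$, such that $\mathbb P_\lambda(\tau_q<\infty,\ \widehat S_q\text{ wrong})\le\delta$ at every instance $\lambda$.

For a *slack* $\gamma\in[0,1/8]$, let $q^\gamma$ be the question $q$ with $\varepsilon_1$ replaced by $(1-\gamma)\varepsilon_1$.

**Definition 3.** The *price* of $\mathcal Q$ is
$$\mathrm{price}_\gamma(\mathcal Q)=\inf_{\text{strategies}}\ \sup_{\mu,\,q}\ \limsup_{\delta\to0}\frac{\mathbb E_\mu[\tau_q]}{T_{q^\gamma}(\mu)\,L},$$
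where the supremum is over $\mu$ and $q\in\mathcal Q$ with $T_{q^\gamma}(\mu)<\infty$. The main case is $\gamma=0$.

## 3 Oblivious Pareto Exploration

### 3.1 Generic algorithm

The algorithm needs one allocation that answers every question affordable within a given budget.

**Definition 4.** A family has *spread* at most $W$, for slack $\gamma$, if for every $\mu$ and $B>0$ there is an $x$ with $|x|\le WB$ such that $r_q(x,\mu)\ge1$ for all $q$ in the family with $T_{q^\gamma}(\mu)\le B$.

Let $\mathcal Q$ be the union of $w\in\{1,2\}$ families $\mathcal Q_\ell$, each of spread at most $W\in[1,K]$. Let $b$ attain
$$\kappa_w=\min_{b>1}\frac{b-1}{(1-b^{-1/w})\log b}.$$
Then $\kappa_1=e$, with $b=e$, and $\kappa_2=\min_{z>0}(e^z+e^{z/2})/z\approx4.285$, with $b\approx3.37$. For $\eta\in(0,1/2]$ and a large universal constant $C_0$, set
$$\bar L=L+C_0\eta^{-3}K\big(D+\log(K/\eta)\big),\qquad\beta_m=\sqrt{KD/2}+\sqrt{\bar L+\log(4m^2)}.$$

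**Algorithm 1: Oblivious Pareto Exploration (OPE).** Draw $U$ uniformly in $[0,1)$. For $m=1,2,\dots$ and, for each $m$, for $\ell=1,\dots,w$, run the following stage with budget
$$B=B_{m,\ell}=(K/\eta)\,b^{\,m-1+U+(\ell-1)/w}.$$

1. Pull every arm $\lceil\eta B/K\rceil$ times. Let $\widetilde\mu$ be the empirical means of these samples.
2. Take the lexicographically first vector $n$ of positive integers with $|n|\le B+K$ such that $r_q(n,\widetilde\mu)\ge(1+\eta)\beta_m$ for every $q\in\mathcal Q_\ell$ satisfying $W(1+\eta)^2\beta_m^2\,T_{q^\gamma}(\widetilde\mu)<B$.
3. Pull each arm $a$ another $n_a$ times. Let $\widehat\mu$ be the empirical means of these new samples.
4. Every unanswered $q$ with $r_q(n,\widehat\mu)>\beta_m$ stops, and returns a set attaining the maximum in $r_q(n,\widehat\mu)$.

Step 2 is feasible: rescale the allocation of Definition 4 and replace each $x_a$ by $\lfloor x_a\rfloor+1$.

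**Lemma 1.** With probability at least $1-\delta$, all the answers of OPE are simultaneously correct.

### 3.2 Our instantiation

Define
$$\Psi_\gamma=\min\left\{K,\ \frac{\log\big(1+\gamma(DK)^{1/3}\big)}{\gamma}\right\},\qquad\Psi_0=\min\{K,(DK)^{1/3}\}.$$

**Lemma 2.**

(a) For fixed $\varepsilon_1$ and $\gamma=0$, each of the families $\{\mathsf P(k,\varepsilon_1)\}_k$ and $\{\mathsf C(\varepsilon_1,\varepsilon_2)\}_{\varepsilon_2}$ has spread at most $1$.

(b) For every $\gamma\in[0,1/8]$, the family $\mathcal Q_{\rm all}$ has spread at most $\min\{K,81\Psi_\gamma\}$.

We therefore run OPE with $(w,W)=(2,1)$ when $\varepsilon_1$ is known, and with $(w,W)=(1,\min\{K,81\Psi_\gamma\})$ otherwise.

## 4 Theoretical analysis

Below, $c$ and $C$ denote positive universal constants. The upper bound holds at every confidence level.

**Theorem 1.** For all $\delta\in(0,1)$, all $\mu$ and all $q\in\mathcal Q$, writing $T=T_{q^\gamma}(\mu)$, OPE satisfies
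$$\mathbb E_\mu[\tau_q]\le(1+C\eta)\,\kappa_wW\,T\,\big(\bar L+2\log\log(e+T)\big)+CK/\eta.$$

Our main result is that the spread in Lemma 2(b) is the true price.

**Theorem 2 (cube-root law).** For all $K,D\ge2$ and $\gamma\in[0,1/8]$,
$$c\,\Psi_\gamma\le\mathrm{price}_\gamma(\mathcal Q_{\rm all})\le C\,\Psi_\gamma.$$
Moreover, if $\Psi_\gamma\ge16$, there is an instance $\mu$ such that, for every strategy and every $\delta\le e^{-12}$, some question $q=\mathsf P(k,\varepsilon_1)$ has
$$T_{q^\gamma}(\mu)\le284\qquad\text{and}\qquad\mathbb E_\mu[\tau_q]\ge\Psi_\gamma L/1152.$$

The instance does not depend on the strategy. The lower bound thus applies even to a sampling rule designed with $\mu$ in mind: the loss comes from not knowing the question.

With the inputs of APE, the price is a constant, which we identify.

**Theorem 3.** For every $D\ge2$ and $\varepsilon_1\ge0$, we have $\ \sup_K\mathrm{price}_0(\mathcal Q(\varepsilon_1))=\kappa_2$.

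Two features of the setting are essential to these positive results. The sampling rule depends on $\delta$, unlike Track-and-Stop, and the tolerance is a scalar. Vector tolerances are raised in the conclusion of [1].

**Theorem 4.** Let $K$ be even. Round robin has price at most $K/2$ for all the questions of Definition 1, even with vector tolerances. Conversely:

(a) a strategy for $\{\mathsf P(k,0)\}_k$ whose sampling rule does not depend on $\delta$ has price at least $K/2$;

(b) every strategy for $\{\mathsf P(k,\boldsymbol\varepsilon):k\in[K],\ \boldsymbol\varepsilon\in\mathbb R_+^D\}$ has price at least $K/2-1$.

**Remark.** Lemma 1 and Theorem 1 use Gaussianity only through the tail bound (1) below, which holds for sub-Gaussian vectors [18]. Noise with $1$-sub-Gaussian marginals, as in [1], becomes a $1$-sub-Gaussian vector after division by $\sqrt D$. Both results therefore hold in that model with $T$ replaced by $DT$.

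**Sketch of proof of Theorem 2.** Take $\gamma=0$, and consider the questions with $T_q\le1$. We allow a total budget of order $\rho$.

A uniform allocation of size $\rho$ answers every question with $\varepsilon_1\gtrsim\sqrt{K/\rho}$. An allocation of size $1$ cannot resolve a change of tolerance much smaller than $D^{-1/2}$. So the remaining tolerances can be rounded to a grid of about $\sqrt{DK/\rho}$ points. At each grid point, two allocations of constant size serve all $k$ and all $\varepsilon_2$. The total is $\rho+\sqrt{DK/\rho}$, which is smallest for $\rho\asymp(DK)^{1/3}$.

For the lower bound, we place one dominated arm at each depth of this grid, and choose $k$ so that the $j$-th question needs the $j$-th arm. The learner could avoid this by returning a superset of the Pareto set. We use the other arms to make such an answer cost $K/\varepsilon_1^2\gtrsim\rho$.

## 5 Comparison with APE

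In place of a numerical study, we compare the two algorithms analytically on an evenly spaced front.

**Proposition 5.** Let $D=2$, $\mu_i=(i,-i)$ and $q=\mathsf P(1,0)$. Then $T_q(\mu)\le11$, while Algorithm 1 of [1] satisfies $\liminf_{\delta\to0}\mathbb E_\mu[\tau_q]/L\ge K/2$.

So APE has price at least $K/22$, the same order as round robin. With the same inputs and small $\eta$, OPE needs at most $48L$ samples here in expectation as $\delta\to0$, for every $K$.

At moderate $\delta$, the additive term in $\bar L$ can make APE preferable. Alternating the pulls of the two algorithms, each at risk $\delta/2$, keeps both guarantees up to a factor $2$.

## 6 Conclusion and perspective

One experiment can serve every relaxation of PSI, at a cost that depends sharply on what is fixed beforehand. Leaving $k$ and $\varepsilon_2$ open costs a constant. Leaving the tolerance open as well costs a cube root, or a logarithm against a slightly stricter benchmark. Leaving both $k$ and the risk open removes the worst-case advantage of adaptive sampling.

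These results concern sample complexity only. We do not give a polynomial-time implementation of Steps 2 and 4, and we have not optimized the additive term in $\bar L$.

---

## Outline and Notation

Appendix A proves Lemmas 1 and 2, and Appendix B proves Theorem 1. Appendix C proves the lower bounds. Appendix D treats round robin and APE, and Appendix E contains a scheduling lemma.

We write $\mathbf 1$ for the all-ones vector and $d(\mu,\mu')=\max_a\|\mu_a-\mu'_a\|_2/\sqrt2$. For $\xi\sim\mathcal N(0,I_p)$ we use
$$\mathbb P\big(\|\xi\|_2>\sqrt p+\sqrt{2u}\big)\le e^{-u}.\tag{1}$$

## A Correctness and spread

**Lemma 3.**

(a) The function $r_q(\cdot,\mu)$ is nondecreasing and upper semicontinuous, and $r_q(sx,\mu)=\sqrt s\,r_q(x,\mu)$.

(b) We have $|r_q(x,\mu)-r_q(x,\mu')|\le\|\mu-\mu'\|_x\le\sqrt{|x|}\,d(\mu,\mu')$ and $|T_q(\mu)^{-1/2}-T_q(\mu')^{-1/2}|\le d(\mu,\mu')$.

(c) The quantity $r_q$ is nonincreasing in $k$ and nondecreasing in $\varepsilon_1$ and $\varepsilon_2$. Lowering $\varepsilon_1$ by $h$ lowers $r_q(x,\mu)$ by at most $h\sqrt{D|x|/2}$.

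(d) If $\varepsilon_1>0$, then $r_q(32\varepsilon_1^{-2}\mathbf 1,\mu)\ge1$.

*Proof.* (a) The function is a finite maximum of infima of continuous nondecreasing functions with this homogeneity.

(b) Use the triangle inequality and $T_q^{-1/2}=\max_{|x|=1}r_q(x,\cdot)$.

(c) A correct answer stays correct when a tolerance grows. It also stays correct when $k$ decreases, once truncated to its first $k$ elements.

The set $\mathrm{Alt}_q(S)$ is the union of $\{\lambda:\lambda_i+\varepsilon_1\prec\lambda_j\text{ for some }i\in S,\ j\}$ and a set that does not depend on $\varepsilon_1$. Suppose $\lambda$ is in the first set for tolerance $\varepsilon_1-h$. Replacing $\lambda_i$ by $\lambda_i-h$ puts it in the first set for $\varepsilon_1$, and moves it by $h\sqrt{Dx_i/2}$ in $\|\cdot\|_x$.

(d) Let $S=\mathcal S^\star_{\varepsilon_1/2}(\mu)$. If every coordinate of $\lambda-\mu$ is at most $\varepsilon_1/4$ in absolute value, then $\mathcal S^\star(\lambda)\subset S\subset\mathcal S^\star_{\varepsilon_1}(\lambda)$. So $S$, truncated if necessary, is correct at $\lambda$. Every other $\lambda$ has $\|\mu-\lambda\|_x\ge1$ for $x=32\varepsilon_1^{-2}\mathbf 1$. ∎

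**Proof of Lemma 1.** Conditionally on the past before Step 3, $2\|\widehat\mu-\mu\|_n^2$ is $\chi^2_{KD}$. By (1), the probability that $\|\widehat\mu-\mu\|_n>\beta_m$ at some stage is at most $\sum_m2\delta/(4m^2)<\delta$. Outside this event, a returned set $S$ satisfies $\inf_{\lambda\in\mathrm{Alt}_q(S)}\|\widehat\mu-\lambda\|_n>\|\widehat\mu-\mu\|_n$, so $\mu\notin\mathrm{Alt}_q(S)$. ∎

**Proof of Lemma 2.** (a) Consider the sets $\{x:|x|\le B,\ r_q(x,\mu)\ge1\}$ for the $q$ in the family with $T_q(\mu)\le B$. By Lemma 3(a,c) they are nonempty, compact and nested, so they have a common point.

(b) The allocation $B\mathbf 1$ shows that the spread is at most $K$. For the other bound, put
$$A=(DK)^{1/3},\qquad y=\gamma A,\qquad\rho=A\log(1+y)/y,$$
with $\rho=A$ if $\gamma=0$. Then $\Psi_\gamma=\min\{K,\rho\}$, $\rho\ge1$, and
$$A/(1+y)\le\rho\le A/\sqrt{1+y}.\tag{2}$$

By Lemma 3(d), the allocation $(\rho B/K)\mathbf 1$ serves every question with $\varepsilon_1\ge\bar\varepsilon:=\sqrt{32K/(\rho B)}$.

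Let $h=(2DB)^{-1/2}$, and define a grid by $e_0=0$ and $e_{i+1}=(1+\gamma)e_i+h$. We claim that $e_I\ge\bar\varepsilon$ for $I=\lceil9\rho\rceil$. By (2), $\bar\varepsilon/h=8\sqrt{A^3/\rho}\le8A\sqrt{1+y}$. For $\gamma=0$ the claim follows. For $\gamma>0$, use $\log(1+\gamma)\ge8\gamma/9$ to get
$$\frac{e_I}h=\frac{(1+\gamma)^I-1}\gamma\ge\frac{(1+y)^8-1}\gamma\ge8A(1+y).$$

For each $i<I$, part (a) gives two allocations of size at most $4B$ which together serve every $q'\in\mathcal Q(e_i)$ with $T_{q'}(\mu)\le4B$. Let $x$ be the sum of these $2I$ allocations and the uniform one. Then $|x|\le(\rho+8I)B\le81\rho B$.

Now let $q$ have $\varepsilon_1<\bar\varepsilon$ and $T_{q^\gamma}(\mu)\le B$. Choose $i<I$ with $e_i\le\varepsilon_1<e_{i+1}$, and let $q'$ be $q$ with tolerance $e_i$. We have $(1-\gamma)\varepsilon_1\le e_i+h$. By Lemma 3(c), an optimal allocation for $q^\gamma$ has $r_{q'}\ge1-h\sqrt{DB/2}=1/2$. Hence $T_{q'}(\mu)\le4B$, and $r_q(x,\mu)\ge r_{q'}(x,\mu)\ge1$. ∎

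## B Sample complexity analysis

**Proof of Theorem 1.** Fix $q\in\mathcal Q_\ell$ with $T<\infty$. Call a stage *good* if both $\sqrt{2B}\,d(\widetilde\mu,\mu)$ and $\|\widehat\mu-\mu\|_n$ are at most $\eta\beta_m/3$.

Apply (1) with $u=\log(8(K+1)/\eta)$ to each arm in Step 1 and to the whole sample in Step 3. With conditional probability at least $1-\eta/8$ given the past, both errors are at most $\sqrt{K/\eta}\,(\sqrt D+\sqrt{2u})$. For $C_0$ large this is at most $\eta\sqrt{\bar L}/3$, so the stage is good.

*A good stage with enough budget answers $q$.* Suppose that stage $(m,\ell)$ is good and
$$B_{m,\ell}\ge W(1+2\eta)^2\beta_m^2T.\tag{3}$$
By Lemma 3(b),
$$\sqrt{B/W}\ T_{q^\gamma}(\widetilde\mu)^{-1/2}\ge(1+2\eta-\eta/3)\beta_m>(1+\eta)\beta_m.$$
So Step 2 ensures $r_q(n,\widetilde\mu)\ge(1+\eta)\beta_m$. Since $|n|\le2B$, two more uses of Lemma 3(b) give $r_q(n,\widehat\mu)\ge(1+\eta/3)\beta_m>\beta_m$.

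*When (3) holds.* For $C_0$ large, $\beta_m^2\le(1+\eta)(\bar L+2\log m)$. Let $M=\lceil2\log_2(12(1+WT\bar L))\rceil$. For $m\ge M$, the right side of (3) is at most $6WT\bar L\,2^{m/2}\le2^{m-1}$, so (3) holds. Therefore (3) holds whenever
$$B_{m,\ell}\ge\theta:=\max\{W(1+2\eta)^2\beta_M^2T,\ 16K/\eta\}.$$
Let $m_0$ be the first such $m$. Since $B_{1,\ell}<\theta$, the variable $\log_b(B_{m_0,\ell}/\theta)$ is uniform on $[0,1)$. Thus $\mathbb E[B_{m_0,\ell}]=\theta(b-1)/\log b$.

*Summing the costs.* Let $(m_0+G,\ell)$ be the first good stage of class $\ell$ from $m_0$ on. Then $\mathbb P(G\ge g\mid U)\le(\eta/8)^g$, and $b\le4$ gives $\mathbb E[b^G\mid U]\le1+\eta$. A stage uses at most $(1+3\eta)B$ samples, and consecutive budgets have ratio $b^{1/w}$. Hence
$$\mathbb E[\tau_q]\le\frac{1+3\eta}{1-b^{-1/w}}\ \mathbb E\big[B_{m_0,\ell}\,b^G\big]\le(1+3\eta)(1+\eta)\,\kappa_w\theta.$$
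Finally, $W\le K$ and $\bar L\ge C_0K/\eta^3$ give $2\log M\le2\log\log(e+T)+\eta\bar L$. Substituting into $\theta$ proves the theorem. ∎

Letting $\delta\to0$ and then $\eta\to0$, Lemma 2 gives the upper bounds in Theorems 2 and 3.

**The benchmark is attainable for a known question.** Pull each arm $\lceil\sqrt L\rceil$ times to obtain $\widetilde\mu$. If $T_q(\widetilde\mu)\le\log L$, draw fresh samples according to $(1+L^{-1/16})L$ times an optimal allocation for $\widetilde\mu$, rounded up. Test them as in Step 4, with threshold $\sqrt{KD/2}+\sqrt{L+\log2}$. If this gives no answer, run OPE at risk $\delta/2$.

This procedure has risk at most $\delta$. If $T_q(\mu)<\infty$, then by (1) and Lemma 3(b), with probability $1-o(1/L)$ we have $d(\widetilde\mu,\mu)\le L^{-1/8}$ and the test succeeds. So the expected cost is $(1+o(1))T_q(\mu)L$.

## C Lower Bounds

Minimizing coordinate by coordinate, as in [6, Lemma 2], gives
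$$\inf\{\|\mu-\lambda\|_x^2:\lambda_i+\varepsilon\prec\lambda_j\}=\frac{\sum_d(\mu_i^d+\varepsilon-\mu_j^d)_+^2}{2(1/x_i+1/x_j)}.\tag{4}$$
The same formula holds for vector tolerances.

Our allocations always include a *background* of $1/K$ per arm, of total size $1$. Under the background, closing a gap of at least $2\sqrt K$ between two arms in one coordinate requires $\|\mu-\lambda\|_x\ge1$.

Instances are built from gadgets. To place gadgets *$Z$-apart* means to translate them along $(1,-1,0,\dots,0)$ so that each arm exceeds each arm of another gadget by at least $Z$ in some coordinate.

The following lemma is a pathwise form of the change-of-measure argument of [5].

**Lemma 4.** Let $F$ be a compact set of allocations on which $r_q(\cdot,\mu)<1$, and let $\sigma=\min\{t:N(t)/L\notin F\}$. Every strategy satisfies $\mathbb E_\mu[\tau_q]\ge\mathbb E_\mu[\sigma]-o(L)$.

*Proof.* We have $\sigma\le sL+1$, where $s=\max_F|x|$. By compactness, there are $\zeta>0$ and finite sets $\Lambda_S\subset\mathrm{Alt}_q(S)$ such that $\min_{\lambda\in\Lambda_S}\|\mu-\lambda\|_x^2\le1-2\zeta$ for all $S$ and all $x\in F$.

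Under $\mu$, the log-likelihood ratio of $\mu$ against $\lambda$ at time $t$ is $\|\mu-\lambda\|_{N(t)}^2$ plus a martingale whose increments have bounded variance. By Doob's inequality, with probability $1-O(1/L)$ these finitely many martingales stay below $\zeta L$ up to time $sL$.

In that case, on $\{\tau_q<\sigma,\ \widehat S_q=S\}$, some $\lambda\in\Lambda_S$ has log-likelihood ratio at most $(1-\zeta)L$ at time $\tau_q$. For each pair $(S,\lambda)$, this event has $\mathbb P_\mu$-probability at most $e^{(1-\zeta)L}\delta=\delta^\zeta$. So $\mathbb P_\mu(\tau_q<\sigma)\to0$, and the claim follows. ∎

Taking $F=\{|x|\le(1-\zeta)T_q(\mu)\}$ gives $\mathbb E_\mu[\tau_q]\ge(1-o(1))T_q(\mu)L$. Applied to a question with $\varepsilon_1=0$, this shows $\mathrm{price}_\gamma(\mathcal Q_{\rm all})\ge1$.

### C.1 Proof of the lower bound in Theorem 2

We may assume $\Psi_\gamma\ge16$. Let $J=\lfloor\Psi_\gamma/16\rfloor$, and define
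$$G_j=\frac{(1+8\gamma)^{j-1}}{\sqrt{D-1}},\qquad\Delta_1=G_1,\qquad\Delta_{j+1}=\Delta_j+G_j,\qquad\epsilon_j=\Delta_j+\frac{G_j}2.$$
We have $\gamma\Delta_j=\gamma G_1+(G_j-G_1)/8\le G_j/8$, so $\gamma\epsilon_j\le G_j/4$. Hence
$$(1-\gamma)\epsilon_j-\Delta_i\ge(j-i+1/4)\,G_i\qquad\text{for }i\le j.\tag{5}$$
Also $\Delta_{J+1}\le2Je^{8\gamma J}/\sqrt{D-1}$ and $e^{16\gamma J}\le e^{\gamma\rho}=1+y$. With (2), this gives
$$J\Delta_{J+1}^2\le\frac{4\rho^3(1+y)}{16^3(D-1)}\le\frac K{512}.\tag{6}$$
Let $m_j=\lceil G_j^2\rceil$ and $s_j=\max\{1,\lfloor G_j^{-2}\rfloor\}$. Then $s_j\le D-1$ and
$$1\le\frac{m_j}{s_jG_j^2}\le2.\tag{7}$$

**The instance.** Fix $Z>\max\{\Delta_{J+1},2\sqrt K\}$ and place the following gadgets $Z$-apart.

*Pairs.* For each level $j\in[J]$ there are $m_j$ pairs, each a separate gadget. The upper arm of a pair is at $0$. Its lower arm equals $-\Delta_j$ in the first $s_j$ coordinates and $-Z$ in the others, so it is $\varepsilon$-optimal exactly when $\varepsilon\ge\Delta_j$. By (6), the number of pairs is at most $J+\Delta_{J+1}^2\le K/8$.

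*The blocker.* The remaining arms $z,u_1,\dots,u_n$ form one gadget, and $n-1\ge K/2$.

- If $D=2$, they are all at $0$, and we call all of them *blocked*.
- If $D\ge3$, then $z$ is at $0$ and $u_i$ is at $(0,\,iZ,\,(n+1-i)Z,\,Z,\dots,Z)$. Only $z$ is blocked.

In both cases the blocked arms are Pareto optimal. For $0<\varepsilon<Z$, raising at most two coordinates of $u_i$ by $2\varepsilon$ makes every blocked arm other than $u_i$ fail to be $\varepsilon$-optimal.

Call an arm *free* if it is neither blocked nor a lower arm. A free arm exceeds every other arm by at least $Z$ in some coordinate.

**The questions.** Let $S_j$ consist of the free arms and the lower arms of levels at most $j$. Put $q_j=\mathsf P(|S_j|,\epsilon_j)$.

A correct answer with no blocked arm does not contain $\mathcal S^\star$, so it has $|S_j|$ elements. Since $\epsilon_j<\Delta_{j+1}$, it equals $S_j$. Thus *every correct answer to $q_j$ contains a blocked arm or equals $S_j$.*

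**Each question is cheap.** On top of the background, give each arm of each pair of level $i\le j$ the weight $4/\big(s_iG_i^2(j-i+1/4)^2\big)$. By (4) and (5), every instance at which $S_j$ is wrong for $q_j^\gamma$ is then at distance at least $1$. By (7),
$$T_{q_j^\gamma}(\mu)\le1+16\sum_{v\ge0}(v+1/4)^{-2}\le284.$$

**They cannot all be answered early.** Let $L\ge12$ and $t=\lfloor JL/9\rfloor$, and put $\bar N=\mathbb E_\mu[N(t)]$. Suppose that an event $E$, determined by time $t$, has $\mathbb P_\mu(E)\ge1/8$ and $\mathbb P_\lambda(E)\le\delta$. The data-processing inequality [19, Lemma 1] gives
$$\|\mu-\lambda\|_{\bar N}^2\ge\mathrm{kl}(1/8,\delta)\ge L/8-\log2\ge L/16.\tag{8}$$

Assume that $\mathbb P_\mu(\tau_{q_j}\le t)\ge3/4$ for every $j$. Then for each $j$, one of the following two events has probability at least $1/4$.

*Case 1: $q_j$ stops by time $t$ and its answer contains a blocked arm.* The events "the only blocked arm in the answer is $u_i$" are disjoint. So for all $i$ but at most one, with probability at least $1/8$ the question stops by time $t$ with a blocked arm other than $u_i$. Raise $u_i$ as above. Then (8) gives $4\epsilon_j^2\bar N_{u_i}\ge L/16$. Summing over $i$ and using (6),
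$$t\ge\frac{KL}{128\,\Delta_{J+1}^2}\ge4JL,$$
which is false.

*Case 2: $q_j$ stops by time $t$ with answer $S_j$.* Take a lower arm $a$ of level $j$, and decrease its first $s_j$ coordinates by $G_j$. This makes $S_j$ wrong, so (8) gives $\bar N_a\ge L/(8s_jG_j^2)$. By (7), level $j$ receives at least $L/8$ pulls in expectation.

Case 2 must therefore hold for every $j$, giving $t\ge JL/8$, a contradiction. So some $j$ has $\mathbb P_\mu(\tau_{q_j}>t)>1/4$, and
$$\mathbb E_\mu[\tau_{q_j}]\ge JL/36\ge\Psi_\gamma L/1152.$$
One value of $j$ works along a sequence $\delta\to0$, which bounds the price. ∎

### C.2 Proof of the lower bound in Theorem 3

We embed a bidding problem with two sequences. A *schedule* is an ordering of the bids $(\ell,j)\in\{1,2\}\times[J]$, where $(\ell,j)$ has value $j$. Let $\mathrm{cost}(\ell,j)$ be the total value of the bids up to and including the first $(\ell,j')$ with $j'\ge j$. By Lemma 6, every random schedule has some $(\ell,j)$ with
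$$\mathbb E[\mathrm{cost}(\ell,j)]\ge R_J\,j,\qquad R_J=\frac{\kappa_2\log J}{\log J+3}.$$

**The instance.** First let $\varepsilon_1=0$. All coordinates after the second are zero. Fix $J\ge2$, $\zeta\in(0,1)$, $h=\zeta/(J2^J)$ and a large integer $n$.

Gadget $(\ell,j)$ contains a *crowd* of $nj$ arms at $(0,0)$, and *candidates* at $(1+ih,-1-ih)$ for $i=1,2,\dots$. There are $J2^j$ candidates if $\ell=1$, and one if $\ell=2$. Translate this gadget by $p(Z,-Z)$, where $p=j$ if $\ell=1$ and $p=J+j$ if $\ell=2$. Add two identical *sentinels* at $5J(Z,-Z)$, and take $Z=4\sqrt K+8$. All arms are Pareto optimal. The questions are
$$q_{1,j}=\mathsf P(J2^j,0),\qquad q_{2,j}=\mathsf C\big(0,(4J-j+1/2)Z\big).$$

**Cost of one question.** Answer $q_{\ell,j}$ with the candidates of gadget $(\ell,j)$. On top of the background, give weight $2(1+\zeta)$ to each arm of its crowd and $4/h^2$ to each of its candidates.

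By (4), making one of these candidates dominated requires distance at least $1$. For $\ell=2$, the candidate also covers every arm with margin at least $Z/2-2\ge2\sqrt K$ in every coordinate. So for $n$ large,
$$T_{q_{\ell,j}}(\mu)\le2nj(1+2\zeta).$$

**What any allocation needs.** Suppose $r_{q_{\ell,j}}(x,\mu)\ge1$, with answer $S$. Then $S$ is correct at $\mu$. It contains no crowd arm and no sentinel, since an arm with an identical twin is dominated at arbitrarily close instances. We claim that $S$ contains a candidate of some gadget $(\ell,j')$ with $j'\ge j$.

- For $\ell=1$, the set $S$ does not contain $\mathcal S^\star$, so it has $J2^j$ elements. The other gadgets have only $J(2^j-1)$ candidates in total.
- For $\ell=2$, only these candidates cover the sentinels.

By (4), each arm $a$ in the crowd of that gadget has $x_a\ge2/(1+\zeta)^2$. So the gadget has total weight greater than $\alpha j'$, where $\alpha=2n/(1+\zeta)^3$.

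**The reduction.** Order the gadgets $(\ell,j)$ by the time at which their pull count exceeds $\alpha jL$, placing last those for which this never happens. This is a random schedule.

Apply Lemma 4 to $q_{\ell,j}$ and to the set $F$ of allocations of size at most $\alpha J(J+1)$ that give weight at most $\alpha j'$ to each gadget $(\ell,j')$ with $j'\ge j$. The exit time from $F$ is at least $\alpha L\,\mathrm{cost}(\ell,j)$. Hence the price is at least
$$\frac{R_J}{(1+\zeta)^3(1+2\zeta)}.$$
Let $\zeta\to0$ and $J\to\infty$.

Now let $\varepsilon_1>0$. At tolerance zero, $\max_Fr_q<1$ by upper semicontinuity. By Lemma 3(c), this inequality and the bounds on $T_q$ persist for all small positive tolerances. The scaling $(\mu,\varepsilon_1,\varepsilon_2,x)\mapsto(s\mu,s\varepsilon_1,s\varepsilon_2,x/s^2)$ preserves $r_q$, so the construction transfers to every $\varepsilon_1>0$. ∎

### C.3 Proof of the lower bounds in Theorem 4

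Consider $p$ disjoint pairs of arms, and fix $\zeta\in(0,1/2]$. Let $Y_j(x)$ be the weight of pair $j$. Put $V_j(x)=Y_j(x)+\zeta^2|x|$ and $\sigma_j(v)=\min\{t:V_j(N(t))>v\}$.

**Lemma 5.** Suppose that $\limsup_{\delta\to0}\mathbb E[\sigma_j(sL)]/(sL)\le R'$ for all $j$ and all $s\ge s_0$. Then $R'\ge p/a$, where $a=1+p\zeta^2$.

*Proof.* Since $\sum_jV_j(N(t))\le at$, we have $\sum_j1/V_j(N(t))\ge p^2/(at)$. Write $\sigma_j(v)=\sum_{t\ge0}\mathbb 1\{V_j(N(t))\le v\}$. For $v_0=s_0L\ge1$ and $\Lambda>1$, keeping only the times $t\in[v_0/\zeta^2,\Lambda v_0/a]$ gives
$$\sum_j\int_{v_0}^{\Lambda v_0}\frac{\sigma_j(v)}{v^2}\,dv\ \ge\ \sum_t\sum_j\Big(\frac1{V_j(N(t))}-\frac1{\Lambda v_0}\Big)\ \ge\ \frac{p^2}a\log\Lambda-O_{p,\zeta}(1).$$
The ratio $\sigma_j(v)/v$ is at most $\zeta^{-2}+1$. So by the reverse Fatou lemma, the expectation of the left side has limit superior at most $pR'\log\Lambda$ as $\delta\to0$. Let $\Lambda\to\infty$. ∎

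Let the strategy have price $R$. In both parts we verify the hypothesis of Lemma 5 with $R'=R(1+\zeta)/(1-\zeta)$. Letting $\zeta\to0$ then gives $R\ge p$.

**(a)** Take $p=K/2$ pairs, placed $2\sqrt K$-apart. Pair $j$ consists of $(\zeta^j,0,\dots,0)$ and $(0,\zeta^j,0,\dots,0)$. Let $c_j=8\zeta^{-2j}$ and $q_j=\mathsf P(2j,0)$. Answering with the first $j$ pairs gives
$$T_{q_j}\le1+\sum_{i\le j}c_i\le(1+\zeta)c_j.$$
All arms are optimal, so a correct answer has $2j$ arms and meets some pair $j'\ge j$. By (4), $r_{q_j}\ge1$ then requires $Y_{j'}\ge c_{j'}$, and hence $V_j\ge c_j$.

Lemma 4 with $F=\{V_j\le(1-\zeta)c_j\}$ gives the hypothesis for $s=(1-\zeta)c_j$. The law of $\sigma_j(\cdot)$ does not depend on $\delta$, so the hypothesis holds for every $s>0$.

**(b)** Let $Z=2K$, and place the following gadgets $Z$-apart. For $j\le p=K/2-1$, pair $j$ has an upper arm at $0$ and a lower arm at $(-j,-Z,\dots,-Z)$. The last gadget has an arm $z$ at $0$ and an arm $z'$ at $(Z,0,\dots,0)$. For $g\in(0,1)$, consider
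$$q=\mathsf P\big(p+1+j,\ (j+g,0,\dots,0)\big).$$
The arm $z$ is Pareto optimal, but any answer containing it is wrong at arbitrarily close instances. So the only answer that can make $r_q$ positive consists of $z'$, the upper arms and the first $j$ lower arms.

By (4), $r_q\ge1$ requires $Y_j\ge8/g^2$, while $T_q\le8/g^2+15\le(1+\zeta)8/g^2$ for small $g$. Lemma 4 with $F=\{V_j\le s\}$ and $s=(1-\zeta)8/g^2$ gives the hypothesis for all large $s$. ∎

## D Round robin and APE

**Upper bound in Theorem 4.** Correctness is invariant under a common translation of all arms. Let $\lambda\in\mathrm{Alt}_q(S)$, $v=\lambda-\mu$ and $\bar v=\sum_ax_av_a/|x|$. Then $(\lambda_a-\bar v)_a$ is also in $\mathrm{Alt}_q(S)$, and
$$\sum_ax_a\|v_a-\bar v\|_2^2=\frac1{|x|}\sum_{a<a'}x_ax_{a'}\|v_a-v_{a'}\|_2^2\le\frac2{|x|}\sum_ax_a(|x|-x_a)\|v_a\|_2^2\le\frac{|x|}2\sum_a\|v_a\|_2^2.$$
Hence $r_q(\frac{|x|}2\mathbf 1,\mu)\ge r_q(x,\mu)$, and so $r_q(n\mathbf 1,\mu)\ge\sqrt{2n/T_q}$.

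After $n$ full rounds, stop if $r_q(n\mathbf 1,\widehat\mu)>\sqrt{KD/2}+\sqrt{L+\log(2n^2)}$, where $\widehat\mu$ uses all samples. This is correct by the argument of Lemma 1.

Fix $\zeta>0$. By (1) and Lemma 3(b), there is $c'=c'(\zeta,T_q)>0$ such that $\mathbb P(\tau_q>Kn)\le e^{-c'n}$ for all large $L$ and all $n\ge(1+\zeta)T_qL/2$. So $\mathbb E[\tau_q]\le(1+\zeta)KT_qL/2+O(1)$. ∎

**Proof of Proposition 5.** Take the answer $\{1\}$, with $x_1=4$ and $x_j=4/(j-1)^2$ for $j\ge2$. By (4), $T_q\le4+4\pi^2/6\le11$.

We recall APE for $k=1$ and $\varepsilon_1=0$. Let $\widehat M_{ij}=\max_d(\widehat\mu_i^d-\widehat\mu_j^d)$. The algorithm stops as soon as some $i$ has $\widehat M_{ij}>\beta_{ij}$ for all $j\ne i$; its other stopping condition implies this one. Until then it pulls the less sampled of
$$b_t=\arg\max_i\min_{j\ne i}(\widehat M_{ij}+\beta_{ij}),\qquad c_t=\arg\min_{j\ne b_t}(\widehat M_{b_tj}-\beta_{b_tj}).$$

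Up to time $KL$, its bonuses satisfy $\beta_{ij}^2=(2+o(1))L(1/N_i+1/N_j)$ uniformly. By a union bound, with probability tending to one, every empirical coordinate based on $n\le KL$ samples has error at most $2\sqrt{(\log L)/n}$. On this event, $\widehat M_{ij}=|i-j|+o(\beta_{ij})$.

Suppose that this event holds and that APE stops by time $KL$ with arm $i$. Comparing $i$ with a neighbour $j$ gives $\beta_{ij}\le1+o(1)$, so $N_i\ge(2-o(1))L$. At the last pull of $i$, both $b_t$ and $c_t$ had at least $N_i-1$ samples. Thus $\beta_{b_tc_t}\le\sqrt2+o(1)$.

APE had not yet stopped, so $\widehat M_{b_tc_t}\le\beta_{b_tc_t}$. The maximum defining $b_t$ was therefore at most $2\sqrt2+o(1)$. Every arm $a$ then had some $j$ with
$$1+(1-o(1))\beta_{aj}\le2\sqrt2+o(1).$$
For small $\delta$ this gives $\beta_{aj}\le1.9$, and hence $N_a\ge L/2$. So $\tau_q\ge KL/2$ with probability tending to one. ∎

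## E Technical Lemma

**Lemma 6.** If a random schedule satisfies $\mathbb E[\mathrm{cost}(\ell,j)]\le Rj$ for all $(\ell,j)$, then $R\ge\kappa_2\log J/(\log J+3)$.

*Proof.* Give each of the two sequences a *record*, initially $1$. Keep only the bids that beat the record of their own sequence. Let their values be $v_1,v_2,\dots$, and let $y_{1,i},y_{2,i}$ be the records just before the $i$-th of them.

For real $s\in(y_{\ell,i},J]$, this bid is counted in $\mathrm{cost}(\ell,\lceil s\rceil)$. Hence
$$\sum_\ell\int_1^J\frac{\mathrm{cost}(\ell,\lceil s\rceil)}{s^2}\,ds\ge\sum_iv_i\Big(\frac1{y_{1,i}}+\frac1{y_{2,i}}-\frac2J\Big).$$
Also $\sum_iv_i\le\mathrm{cost}(1,J)+\mathrm{cost}(2,J)$. Taking expectations gives
$$\mathbb E\sum_iv_i\Big(\frac1{y_{1,i}}+\frac1{y_{2,i}}\Big)\le2R(\log J+3).\tag{9}$$

Consider one kept bid $v$, with own record $y$ and other record $y'$. Put $z=\log(v/y)>0$ and $u=\log(y/y')$. Its term in (9) is $e^z+e^{u+z}$. We claim that
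$$e^z+\varphi\ge\kappa_2z,\qquad\text{where }\ \varphi=e^{u+z}-\tfrac12\big(e^{|u+z|}-e^{|u|}\big).\tag{10}$$
By the definition of $\kappa_2$, this holds whenever $\varphi\ge e^{z/2}$.

- If $u+z\ge0$, then $\varphi=\frac12(e^{u+z}+e^{|u|})\ge e^{z/2}$.
- If $u+z=-s<0$, then $\varphi=e^{-s}+\frac12e^s(e^z-1)\ge\sqrt{2(e^z-1)}$. For $z\ge\log2$ this is at least $e^{z/2}$. For $z<\log2$,
$$\frac{e^z+\varphi}z\ge\frac{e^z}z+\sqrt{\frac2z}\ge\frac2{\log2}+\sqrt{\frac2{\log2}}>4.5>\kappa_2.$$

Now sum (10) over the kept bids. The terms $\frac12e^{|u|}$ telescope to zero, because the two records are equal both at the start and at the end. The increments $z$ add up to $2\log J$. So the sum in (9) is at least $2\kappa_2\log J$ for every schedule, which proves the lemma. ∎
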